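# A SHORT PROOF OF FIXED POINT CONVERGENCE IN VARIATIONAL DECONVOLUTION AND IMPULSIVE NOISE REMOVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar, Sochen and Kiryati restore blurred images with impulsive noise by solving a nonlinear integro-differential equation with a lagged fixed point iteration. Their main theorem states that this iteration converges. We derive the theorem from a single energy inequality, without differentiating the energy, using compactness, or knowing in advance that a solution exists. We assume that the bounded domain admits a Poincaré inequality, that the blur is bounded on $L^2$ and does not annihilate constants, and that the edge weight lies between two positive constants. The iterates then converge in $H^1$ at a geometric rate, for every initial image in $H^1$ and every positive smoothing parameter.

**Key words.** variational image deconvolution, fixed point iteration, linear convergence

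**AMS subject classifications.** 49N45, 65K10

## 1. Introduction

Variational image restoration copes with outliers by measuring the data misfit with a function of linear growth. The resulting Euler–Lagrange equation is nonlinear. A common remedy is to evaluate its coefficients at the current image, solve the remaining linear equation, and repeat. The procedure is known as lagged diffusivity, Kačanov iteration, or iteratively reweighted least squares. Bar, Sochen and Kiryati [2] analyzed it for deconvolution under impulsive noise. Their main result [2, Theorem 2] is its convergence, which they approach through maximum principles and a spectral analysis of the residual.

The shorter arguments known for such schemes rest on the fact that each step minimizes a quadratic majorant of the energy. This idea comes from Weiszfeld's method [13] and half-quadratic regularization [4, 11]. For discrete total variation restoration, convergence was established by Dobson and Vogel [6] in the denoising case and by Chan and Mulet [3].

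In Hilbert space, the classical proof [14, Theorem 25.L], [8, Theorem 2.5] starts with a descent estimate. It then uses strong monotonicity of the derivative of the energy to obtain a Cauchy sequence, and passes to the limit in the equation. A rate takes further estimates around the minimizer [5, 7, 12]. The work closest to ours is that of Mairal [9, Proposition 2.2], who follows Nesterov [10] and tests the majorant on the segment from the iterate to a minimizer. His linear rate is stated in finite dimension, for a strongly convex energy and a majorization error with Lipschitz gradient. These results do not give the theorem of [2] as they stand. Here the space is infinite dimensional, and the energy grows only linearly along constant images, so it is not strongly convex.

In this paper we borrow the majorant and the segment, but let the segment end at an *arbitrary* image of lower energy, and we keep the negative term in the parallelogram identity. An elementary estimate for a difference of square roots then yields one inequality, (4.5) below, that replaces all the separate steps above. Different choices of the endpoint give descent, the rate, uniqueness, and the Cauchy property, the last as in the usual proof of the Hilbert projection theorem. The only preparation is a weighted Poincaré inequality, which takes care of the constant images. The hypotheses are (A1)–(A3) of Section 2, and no result of [2] is used.

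## 2. Problem Statement

Let $g:\Omega\to\mathbb R^N$ be the observed image and $\mathcal Hu=h*u$ the blur, applied to each channel. The model of [2] combines a smoothed $L^1$ fidelity term with the Ambrosio–Tortorelli regularizer [1]:

$$
\mathcal F(u,v)=\int_\Omega\sqrt{|\mathcal Hu-g|^2+\eta}+\beta\int_\Omega(v^2+o_\epsilon)|\nabla u|^2+\alpha\int_\Omega\Big(\epsilon|\nabla v|^2+\frac{(v-1)^2}{4\epsilon}\Big).
$$

Here $u\in X:=H^1(\Omega;\mathbb R^N)$ is the image and $v\in H^1(\Omega)$ is the edge function. The parameters satisfy $\alpha,\beta,\epsilon,\eta>0$ and $o_\epsilon\ge0$. For functions, $\|\cdot\|$ denotes the $H^1$ norm, and $\|\mathcal H\|$ is the operator norm on $L^2$. All integrals are over $\Omega$. We use three assumptions.

- **(A1)** The set $\Omega\subset\mathbb R^d$ is bounded and open, and $\|\psi\|_{L^2}\le C_P\|\nabla\psi\|_{L^2}$ for all $\psi\in H^1(\Omega)$ of mean zero.
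- **(A2)** We have $g\in L^2$, and $\mathcal H$ is a bounded linear operator on $L^2(\Omega)$ with $\mathcal H1\ne0$.
- **(A3)** The edge weight $a:=v^2+o_\epsilon$ satisfies $0<a_0\le a\le a_1$ for some constants $a_0,a_1$.

The Poincaré inequality (A1) is also used in [2], and holds on every bounded connected Lipschitz domain. Assumption (A2) covers the data of [2], namely $g\in L^\infty$ and a positive kernel $h$ of integral one, by Young's convolution inequality. The image may be extended by zero or, on a rectangle, periodically or by reflection. We verify (A3) in Section 3.

For fixed $v$, set

$$
r_u=\mathcal Hu-g,\qquad s_u=\sqrt{|r_u|^2+\eta},\qquad q(u)=\beta\int a|\nabla u|^2 .
$$

The part of $\mathcal F$ that depends on $u$ is the continuous, non-negative functional

$$
J(u)=\int s_u+q(u).
$$

Its Euler–Lagrange equation is $\mathcal H^*(r_u/s_u)-2\beta\nabla\cdot(a\nabla u)=0$, with Neumann boundary conditions. The weak form is

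$$
\int\frac{r_u\cdot\mathcal H\phi}{s_u}+2\beta\int a\,\nabla u\cdot\nabla\phi=0\qquad\forall\phi\in X. \tag{2.1}
$$

To linearize it, one freezes the denominator. Given $u$, let $Tu$ be the solution $z\in X$ of

$$
\int\frac{r_z\cdot\mathcal H\phi}{s_u}+2\beta\int a\,\nabla z\cdot\nabla\phi=0\qquad\forall\phi\in X. \tag{2.2}
$$

We show in Section 4 that this solution exists and is unique. The fixed point iteration, equation (2.8) of [2], is

$$
u^{l+1}=Tu^l,\qquad l=0,1,\dots \tag{2.3}
$$

The solutions of (2.1) are exactly the fixed points of $T$.

## 3. Iterative Algorithm

Iteration (2.3) is the inner loop of an alternate minimization scheme. Starting from an image in $X$, the following steps are repeated for $n=0,1,\dots$

1. Let $v^{n+1}$ minimize $\mathcal F(u^n,\cdot)$.
2. With $v=v^{n+1}$, run (2.3) starting from $u^n$, and call the result $u^{n+1}$.

Step 1 is a quadratic problem, whose quadratic part is

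$$
P_n(\psi)=\int\Big(\beta|\nabla u^n|^2+\frac{\alpha}{4\epsilon}\Big)\psi^2+\alpha\epsilon\int|\nabla\psi|^2\ \ge\ \nu\|\psi\|^2,\qquad \nu=\alpha\min\Big\{\epsilon,\frac1{4\epsilon}\Big\}.
$$

The functions $\psi\in H^1(\Omega)$ with $P_n(\psi)<\infty$ form a Hilbert space with norm $P_n^{1/2}$. By the Riesz representation theorem the minimizer exists and is unique, and

$$
\mathcal F(u^n,v)-\mathcal F(u^n,v^{n+1})=P_n(v-v^{n+1})\ge\nu\|v-v^{n+1}\|^2 . \tag{3.1}
$$

Let $\delta=(1+4\epsilon\beta\|\nabla u^n\|_{L^\infty}^2/\alpha)^{-1}$, with $\delta=0$ if $\nabla u^n$ is unbounded. At almost every point, the parabola $y\mapsto\beta|\nabla u^n|^2y^2+\alpha(y-1)^2/(4\epsilon)$ has its minimum in $[\delta,1]$. Truncating $v$ to this interval therefore does not increase $\mathcal F$, and uniqueness gives

$$
\delta\le v^{n+1}\le1 . \tag{3.2}
$$

Thus (A3) holds in Step 2 whenever $o_\epsilon>0$. It also holds for $o_\epsilon=0$ if $\nabla u^n$ is bounded, as it is for the classical solutions on a closed domain considered in [2].

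## 4. Fixed Point Convergence

In this section $v$ is fixed and (A1)–(A3) hold. The regularizer $q$ vanishes on constant images, so these must be controlled through the fidelity term. We do this by the standard device of splitting off the mean.

**LEMMA 1.** *For every $L>0$ there is $c>0$, depending only on $L,\Omega,\mathcal H,\beta,\eta,a_0$, such that whenever $J(u),J(w)\le L$,*

$$
\int\frac{2\eta\,|\mathcal H\phi|^2}{(s_u+s_w)^3}+q(\phi)\ge c\|\phi\|^2\qquad\forall\phi\in X. \tag{4.1}
$$

*Proof.* Denote the left side by $E^2$, and write $\lesssim$ for an inequality up to a constant with the stated dependence. Put $S=s_u+s_w$ and $\|f\|_S^2=\int|f|^2S^{-3}$. Split $\phi=b+\psi$, where $b\in\mathbb R^N$ is the mean of $\phi$. By (A1) and (A3), $\|\psi\|\lesssim E$. Since $S\ge2\sqrt\eta$,

$$
|b|\,\|\mathcal H1\|_S\le\|\mathcal H\phi\|_S+\|\mathcal H\psi\|_S\lesssim E .
$$

Hölder's inequality and $\int S\le2L$ give

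$$
0<\int|\mathcal H1|^{1/2}=\int\big(|\mathcal H1|^2S^{-3}\big)^{1/4}S^{3/4}\le\|\mathcal H1\|_S^{1/2}(2L)^{3/4}.
$$

Hence $|b|\lesssim E$, and so $\|\phi\|\lesssim E$. □

Next, consider the classical majorant

$$
Q_u(z):=\int\frac{s_z^2+s_u^2}{2s_u}+q(z)=J(z)+\int\frac{(s_z-s_u)^2}{2s_u}. \tag{4.2}
$$

The second expression shows that $Q_u\ge J$ and $Q_u(u)=J(u)$. The first shows that $Q_u$ is a continuous quadratic functional of $z$, with quadratic part

$$
B_u(\phi)=\int\frac{|\mathcal H\phi|^2}{2s_u}+q(\phi).
$$

It therefore satisfies the parallelogram identity

$$
Q_u\big((1-t)u+tw\big)=(1-t)J(u)+tQ_u(w)-t(1-t)B_u(u-w). \tag{4.3}
$$

The weight in (4.1) is at most $1/(2s_u)$. For $J(u)\le L$ we thus have

$$
c\|\phi\|^2\le B_u(\phi)\le C\|\phi\|^2,\qquad C:=\frac{\|\mathcal H\|^2}{2\sqrt\eta}+\beta a_1 . \tag{4.4}
$$

By the Riesz representation theorem, (2.2) has a unique solution $Tu$, and $Tu$ minimizes $Q_u$.

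The next lemma is the inequality announced in the introduction.

**LEMMA 2.** *Let $t=c/(2C)\in(0,\tfrac12]$ and $\mu=tc/2$. If $J(w)\le J(u)\le L$, then*

$$
J(u)-J(Tu)\ \ge\ t\,\big(J(u)-J(w)\big)+\mu\|u-w\|^2 . \tag{4.5}
$$

*Proof.* Put $e=u-w$ and $S=s_u+s_w$, so that $(s_u-s_w)S=(r_u+r_w)\cdot\mathcal He$. The triangle inequality for the vectors $(r_u,\sqrt\eta)$ and $(r_w,\sqrt\eta)$ reads $|r_u+r_w|^2+4\eta\le S^2$. Hence

$$
(s_u-s_w)^2\le\Big(1-\frac{4\eta}{S^2}\Big)|\mathcal He|^2 . \tag{4.6}
$$

Divide by $2s_u$ and integrate. By (4.2), the bound $s_u\le S$, and Lemma 1,

$$
Q_u(w)-J(w)\le\int\frac{|\mathcal He|^2}{2s_u}-\int\frac{2\eta|\mathcal He|^2}{S^3}\le B_u(e)-c\|e\|^2 .
$$

Inserting this in (4.3), we obtain

$$
J(Tu)\le Q_u(Tu)\le Q_u\big((1-t)u+tw\big)\le(1-t)J(u)+tJ(w)+t^2B_u(e)-tc\|e\|^2 .
$$

By (4.4), the last two terms add up to at most $-\mu\|e\|^2$. □

It remains to choose $w$.

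**THEOREM 1.** *Assume (A1)–(A3). Then $J$ has a unique minimizer $u^*\in X$, which is also the unique solution of (2.1). For every $u^0\in X$, the fixed point iteration (2.3) is well defined and converges to $u^*$ in $H^1$. With the constants $t,\mu$ of Lemma 2 for $L=J(u^0)$,*

$$
\mu\|u^l-u^*\|^2\le J(u^l)-J(u^*)\le(1-t)^l\big(J(u^0)-J(u^*)\big).
$$

*Proof.* Write $J_l=J(u^l)$ and $m=\inf J\ge0$, and apply (4.5) with $u=u^l$. The choice $w=u^l$ shows inductively that $J_{l+1}\le J_l\le L$. Letting $J(w)\to m$ gives $J_{l+1}-m\le(1-t)(J_l-m)$. Consequently, (4.5) yields

$$
\mu\|u^l-w\|^2\le J_l-m\le(1-t)^l(J_0-m)\qquad\text{whenever }J(w)\le J_l. \tag{4.7}
$$

The choice $w=u^k$, $k\ge l$, shows that the iterates form a Cauchy sequence. Its limit $u^*$ satisfies $J(u^*)=m$ by continuity. Any minimizer is an admissible $w$ in (4.7) for all $l$. This proves both the stated estimate and the uniqueness of the minimizer.

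Finally, $J(Tu^*)\le J(u^*)$ forces $Tu^*=u^*$, which is (2.1). Any solution of (2.1) generates a constant sequence of iterates, and so equals $u^*$. □

This proves [2, Theorem 2], together with a rate and with no smallness condition on $\eta$. The following two remarks are not needed for the proof.

*Remark 1.* The residual $\mathcal R(u)$ studied in [2] is the functional on the left side of (2.1). It also decays geometrically, in $L^2$. For $z=Tu$, subtracting (2.2) gives

$$
\mathcal R(z)=\mathcal H^*\Big(\frac{r_z}{s_z}\,\frac{s_u-s_z}{s_u}\Big).
$$

By (4.6) and (4.7),

$$
\|\mathcal R(u^{l+1})\|_{L^2}\le\eta^{-1/2}\|\mathcal H\|^2\|u^{l+1}-u^l\|=O\big((1-t)^{l/2}\big).
$$

The argument of [2] passes through a decrease of this norm at every single step. We neither use nor assert that intermediate claim.

*Remark 2.* Bounded misfits give an explicit rate. Suppose that $|r_u|,|r_w|\le M$ for $u=u^l$ and $w=u^*$, and put $\tau=\eta/(M^2+\eta)$. Then (4.6) gives $Q_u(w)-J(w)\le(1-\tau)B_u(u-w)$. Identity (4.3) with $t=\tau$ now yields

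$$
J(u^{l+1})-J(u^*)\le\frac{M^2}{M^2+\eta}\,\big(J(u^l)-J(u^*)\big).
$$

## 5. Convergence of the Alternate Minimization Energies

The other theorem of [2], its Theorem 1, concerns the outer loop. It states that the energies converge and that the increments tend to zero in $H^1$. The argument there uses a positive lower bound on the edge weight that is uniform in $n$, which we secure by assuming $o_\epsilon>0$. Lemma 2 then gives this result too, even if the inner loop is stopped early.

**THEOREM 2.** *Assume (A1), (A2) and $o_\epsilon>0$. In Step 2, let $u^{n+1}$ be the result of any positive number of inner iterations, or their limit. Then $\mathcal F_n:=\mathcal F(u^n,v^{n+1})$ converges, and*

$$
\sum_{n\ge1}\big(\|u^{n+1}-u^n\|^2+\|v^{n+1}-v^n\|^2\big)<\infty .
$$

*Proof.* By (3.2), assumption (A3) holds for all $n$ with $a_0=o_\epsilon$ and $a_1=1+o_\epsilon$. Neither step increases $\mathcal F$, and $J\le\mathcal F$. Hence Lemma 2 applies throughout with $L=\mathcal F_0$ and a single $\mu$.

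For $v=v^{n+1}$ we have $J(u^{n+1})\le J(Tu^n)\le J(u^n)$. Taking $u=u^n$ and $w=u^{n+1}$ in (4.5) therefore gives

$$
\mu\|u^{n+1}-u^n\|^2\le J(u^n)-J(u^{n+1})=\mathcal F_n-\mathcal F(u^{n+1},v^{n+1}).
$$

Adding (3.1), with $n+1$ in place of $n$ and with $v=v^{n+1}$, we obtain

$$
\mu\|u^{n+1}-u^n\|^2+\nu\|v^{n+2}-v^{n+1}\|^2\le\mathcal F_n-\mathcal F_{n+1}.
$$

Since $\mathcal F_n\ge0$, both assertions follow by summation. □

As in [2, Theorem 1], convergence of the outer iterates themselves is not asserted.

## 6. Summary

Under (A1)–(A3), the fixed point iteration of [2] converges geometrically in $H^1$ to the unique solution of the nonlinear equation. The proof compares one step with an arbitrary image of lower energy. The resulting inequality (4.5) provides existence, uniqueness, convergence and the rate together. For $o_\epsilon>0$, it also shows that the increments of the alternate minimization scheme are square summable.
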